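\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Sequential MCMC on random graphs]{Sequential Markov chain Monte Carlo for Ising ferromagnets on random graphs at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that sequential MCMC with single-spin Metropolis moves approximates the ferromagnetic Ising model on a sparse random graph in polynomial time, at every positive temperature and in every uniform field. The result covers Erd\H{o}s--R\'enyi graphs, block models, and random graphs with any bounded degree sequence. In zero field it also holds for simulated annealing. The main step is a weak Poincar\'e inequality for even functions whose constants are polynomial uniformly in the temperature, including the whole near-critical regime. The proof uses no information on the location or the nature of the phase transition. It combines a functional inequality valid for every ferromagnet with a uniqueness theorem for the random-cluster component that has many cycles.
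\end{abstract}

\subjclass[2020]{65C05, 60J27, 82B20, 05C80}
\keywords{Sequential Monte Carlo, simulated annealing, Ising model, random graphs, random-cluster model, weak Poincar\'e inequalities.}

\maketitle

Sequential MCMC methods follow a path of probability measures with a system of particles that are moved by a Markov chain and resampled. Eberle and Marinelli \cite{EM} showed that the limiting nonlinear flow can be stable when the chain mixes only within each mode. Their main example was the mean field Ising model at all temperatures. Error bounds for the particles under local mixing assumptions were obtained later, see e.g.\ \cite{EM2}, \cite{PJT}, \cite{MSch}. To apply such results across a phase transition, one has to verify local mixing at \emph{every} intermediate temperature, including those at which the modes are just separating. On the complete graph this is possible because the magnetization is a birth and death chain, cf.\ also \cite{MZ} for tempering and \cite{He} for annealing. No such reduction exists on a sparse graph.\smallskip

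For single-spin dynamics on sparse random graphs, much is known at a fixed inverse temperature $t$. Mixing is rapid for $t<t_c$ and exponentially slow for $t>t_c$, see \cite{MS}, and it is polynomial at $t=t_c$, see \cite{BD}, \cite{PrS}. On random regular graphs, rapid convergence within a phase was proved for large $t$ by Gheissari and Sinclair \cite{GhS}, in wider ranges in \cite{GSS}, \cite{PS}, \cite{LS}, and recently for each fixed $t>t_c$ by Galanis and \v{S}tefankovi\v{c} \cite{GS}. The constants in \cite{GS} depend on $t-t_c$, because the proof needs the disagreements between two samples to form components of logarithmic size. These results therefore do not carry a sequential method through $t_c$. Nor can the method jump over a fixed neighborhood of $t_c$, since the importance weights would have exponentially large variance. On Erd\H{o}s--R\'enyi graphs, we are not aware of a result for single-spin dynamics covering even every fixed $t>t_c$.\smallskip

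In this article we prove the missing local mixing estimate, uniformly in $t$ on bounded intervals, for a class of random ferromagnets that includes all the graphs just mentioned (Theorem \ref{thm:wpi}). We deduce that sequential MCMC has polynomial complexity at all temperatures and fields (Theorem \ref{thm:smc}). We also obtain polynomial convergence of the Metropolis chain from a random ground state, again uniformly in $t$ (Theorem \ref{thm:plus}).\smallskip

The starting point is that flipping whole Fortuin--Kasteleyn clusters mixes rapidly on every graph, by work of Jerrum and Sinclair \cite{JS}, Guo and Jerrum \cite{GJ} and Ullrich \cite{Ul}. We imitate a cluster flip by single flips. A tree of bounded degree can be swept while cutting only $O(\log n)$ edges at a time, a fact used in \cite{BKMP} and \cite{GS}. Here, however, the tree is random, may have polynomial size, and cannot be read off from an intermediate state. Guessing the cut edges would cost a factor $n^{O(\log n)}$. Our first new ingredient is a count of \emph{pairs} of paths through a state, in the spirit of the trifurcation argument of Burton and Keane \cite{BK}, which reduces the cost to a polynomial. The second is a switching argument showing that all clusters but one are nearly trees. It applies directly to the quenched model, and it does not distinguish between temperatures. The use of weak Poincar\'e inequalities \cite{RW} to analyze annealing is taken from Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. Monotone comparison with a chain in a slowly decreasing field also appears in \cite{GS}.

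\section{Setup}

\subsection{The models}

Let $V=\{1,\dots,n\}$ and $\Omega=\{-1,1\}^V$. Given couplings $J_{uv}\in[0,1]$ on the unordered pairs of distinct vertices, and $t,h\ge0$, let
$$
\mu_{t,h}(\sigma)\propto e^{-tH(\sigma)-hG(\sigma)},\quad H(\sigma)=\sum_{uv}J_{uv}(1-\sigma_u\sigma_v),\quad G(\sigma)=\sum_v(1-\sigma_v).
$$
We write $\sigma^D$ for $\sigma$ with the spins in $D$ reversed. A function is \emph{even} if $f(-\sigma)=f(\sigma)$. The Metropolis generator $\LL_{t,h}$ flips the spin at $x$ with rate $n^{-1}\min(1,\mu_{t,h}(\sigma^x)/\mu_{t,h}(\sigma))$. Its Dirichlet form is
$$
\EE_{t,h}(f)=\frac1{2n}\sum_{x,\sigma}\min\big(\mu_{t,h}(\sigma),\mu_{t,h}(\sigma^x)\big)\,\big(f(\sigma^x)-f(\sigma)\big)^2 ,
$$
and $\var_{t,h}$ denotes the variance under $\mu_{t,h}$. The dynamics is attractive: two chains with the same $t$, ordered initial states and ordered (possibly time-dependent) fields can be coupled so that they stay ordered.

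We consider two kinds of random couplings.
\begin{enumerate}
\item[(D)] $J$ is the adjacency matrix of a uniformly random simple graph with prescribed degrees $d_v\in\{1,\dots,\Delta\}$.
\item[(I)] The $J_{uv}$ are independent, and $a_-/n\le\E[J_{uv}]\le a_+/n$.
\end{enumerate}
Here $\Delta$ and $a_\pm>0$ do not depend on $n$. Class (D) contains random regular graphs. Class (I) contains $G(n,d/n)$, sparse block models with positive intensities, $G(n,p)$ with couplings $1/(np)$ for any $p\ge1/n$, and the mean field model $J\equiv1/n$ of \cite{EM}.

\subsection{The nonlinear flow and the particle system}

To reach a target $\mu_{\bar t,\bar h}$ from the uniform distribution, we first cool and then switch on the field. Thus we set
$$
(\pi_s,\LL_s,U_s)=\begin{cases}(\mu_{s,0},\,\LL_{s,0},\,H),&0\le s\le\bar t,\\ (\mu_{\bar t,s-\bar t},\,\LL_{\bar t,s-\bar t},\,G),&\bar t<s\le \ell:=\bar t+\bar h.\end{cases}
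$$
With $\bar U_s=U_s-\pi_s(U_s)$ we have $\partial_s\pi_s=-\bar U_s\pi_s$. Let $M_s$ be a piecewise continuous frequency of MCMC moves. As in \cite{EM}, the propagator and the nonlinear flow are defined by
$$
\partial_{s'}q_{s,s'}f=q_{s,s'}(M_{s'}\LL_{s'}f-\bar U_{s'}f),\quad q_{s,s}f=f,\qquad \Phi_{s,s'}\nu=\frac{\nu q_{s,s'}}{\nu(q_{s,s'}1)} .
$$
For a trajectory $\nu_{s'}=\Phi_{s,s'}\nu_s$ we write $g_{s'}=d\nu_{s'}/d\pi_{s'}$ and $\varepsilon_{s'}=\pi_{s'}((g_{s'}-1)^2)$.

The particle system is also that of \cite{EM}. It starts from $N$ independent uniform configurations, each moving with generator $M_s\LL_s$. In addition, a particle at $\sigma$ jumps with rate $U_s(\sigma)$ to the position of a uniformly chosen particle. Its empirical distribution is denoted by $\eta_s^N$. For $N=1$ this is simulated annealing.

\subsection{Clusters and their width}

Add a vertex $\g$ with $\sigma_\g=1$. Put $y_{uv}=e^{2tJ_{uv}}-1$, $y_{v\g}=e^{2h}-1$, and $y^\omega=\prod_{e\in\omega}y_e$ for a set $\omega$ of edges on $V\cup\{\g\}$. The components of $\omega$ are called clusters, and $k(\omega)$ is their number. The Edwards--Sokal measure \cite{ES}
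$$
P(\sigma,\omega)\ \propto\ y^\omega\,1\{\sigma\text{ is constant on each cluster of }\omega\}
$$
has marginals $\mu_{t,h}$ and
\begin{equation}\label{eq:fk}
\phi_{t,h}(\omega)=\frac{y^\omega2^{k(\omega)}}Z,\qquad Z=2\sum_{\sigma\in\Omega}\ \prod_{e=uv}\big(1+y_e1\{\sigma_u=\sigma_v\}\big).
\end{equation}
Given $\omega$, the clusters not containing $\g$ have independent uniform signs. Given the other edges, $e$ belongs to $\omega$ with probability $y_e/(2+y_e)$ or $y_e/(1+y_e)$.

The \emph{rank} $\rk(C)$ of a connected multigraph $C$ is the number of its edges outside a spanning tree. The \emph{core} is what remains after repeatedly deleting vertices of degree at most one. We write $|C|$ for the number of vertices.

Let $C$ be a connected simple graph with vertices in $V$. If $\rk(C)=1$, let $W_0$ consist of the smallest vertex on the cycle. Otherwise let $W_0$ be the set of vertices of degree at least three in the core. Then $|W_0|\le2\rk(C)$, and $C-W_0$ is a forest. A \emph{cut of $C$ at $x$} is a set $W=W_0\cup\{v_1,\dots,v_k\}$ such that either $k=0$ and $x\in W_0$, or $v_k=x$ and there are trees $T_i\ni v_i$ with the following properties:
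\begin{enumerate}
\item[a)] $T_1$ is a component of $C-W_0$.
\item[b)] For $i<k$, the forest $T_i-v_i$ has three distinct components $T_{i+1}$, $A_i^1$, $A_i^2$ with $|A_i^1|,|A_i^2|\ge|T_{i+1}|$.
\end{enumerate}
We call $A_i^1,A_i^2$ the \emph{arms} of $v_i$. They are components of $C-W$. By b), $k\le1+\log_3n$. The \emph{edge set} of the cut consists of all edges of $C$ incident to $W$. The \emph{width} of $C$ is the largest size of the edge set of a cut. If all degrees are at most $\Delta$, then
\begin{equation}\label{eq:width}
\operatorname{width}(C)\le\Delta\,(2\rk(C)+1+\log_3n).
\end{equation}

\section{Main results}

\subsection{A local inequality for general ferromagnets}

The first result involves no randomness in $J$.

\begin{thm}\label{thm:gen}
Let $J_{uv}\in[0,1]$ be arbitrary, $t,h\ge0$ and $w\in\mathbb N$. Let $\mathcal B$ be the event that some cluster not containing $\g$ has width greater than $w$. Then for all $f:\Omega\to[-1,1]$,
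$$
\var_{t,h}(f)\ \le\ 5n^6e^{2t+2h}\Big(n^5\,(2^{15}e^t)^w\,\EE_{t,h}(f)^{1/2}+\phi_{t,h}(\mathcal B)\Big).
$$
If $h=0$ and $f$ is even, $\mathcal B$ may be replaced by the event that at least two clusters have width greater than $w$.
\end{thm}

The constant is polynomial when $w=O(\log n)$, regardless of the sizes of the clusters.

\subsection{Uniqueness of the component with many cycles}

Consider a countable set of half-edges, each attached to a vertex. A \emph{pairing} is a finite set of disjoint pairs of half-edges, and it defines a multigraph. A \emph{switching} exchanges two half-edges occurring in the pairing. A measure $Q$ on pairings is \emph{$\Lambda$-tolerant} if $Q(\omega')\le\Lambda Q(\omega)$ whenever $\omega'$ arises from $\omega$ by a switching.

\begin{thm}\label{thm:unique}
For each $\Lambda\ge1$ there are $c,C>0$ such that every $\Lambda$-tolerant probability measure $Q$ satisfies
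$$
Q(\text{at least two components have rank greater than }r)\le Ce^{-cr},\qquad r\ge1 .
$$
\end{thm}

\subsection{Weak Poincar\'e inequalities at all temperatures}

The next three theorems use the following convention. We assume (D) or (I), and fix $\beta>0$ and $A\ge1$. Each theorem asserts that there is a constant $K$, depending only on $\beta$, $A$, and $\Delta$ or $a_\pm$, such that for large $n$ the whole statement holds with probability at least $1-n^{-A}$ over $J$.

\begin{thm}\label{thm:wpi}
For every $t\in[0,\beta]$, the inequality
\begin{equation}\label{eq:wpi}
\var_{t,h}(f)\ \le\ n^K\,\EE_{t,h}(f)+n^{-A}\|f\|_\infty^2
\end{equation}
holds in each of the following cases:

(i) $h=0$ and $f$ is even.

(ii) $h_1\le h\le A\log n$ and $f$ is arbitrary. Here $h_1=h_1(t,J)\in[0,1]$ is a field for which
\begin{equation}\label{eq:warm}
\mu_{t,0}\big((d\mu_{t,h_1}/d\mu_{t,0})^2\big)\le n^K .
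\end{equation}
\end{thm}

Part (i) says that, up to a polynomially small error, the global sign is the only slow variable at any temperature. Part (ii) says that this variable is removed by a field which is within reach of importance sampling.

\subsection{Convergence of sequential MCMC}

\begin{thm}\label{thm:smc}
For every target $(\bar t,\bar h)\in[0,\beta]^2$ and every choice of $M_s\ge n^K$, the following holds.

(i) For all $N\ge1$ and $f:\Omega\to[-1,1]$,
\begin{equation}\label{eq:smc}
\E\big|\eta_\ell^N(f)-\mu_{\bar t,\bar h}(f)\big|\ \le\ n^KN^{-1/2}+n^{-A}.
\end{equation}

(ii) Suppose that $\bar h=0$. Then the right hand side of (\ref{eq:smc}) can be replaced by $K(n/N)^{1/2}+n^{-A}$. The final law of simulated annealing is within $n^{-A}$ of $\mu_{\bar t,0}$ in total variation. Moreover, the flow is stable from every intermediate time:
$$
\varepsilon_{s'}\le2\varepsilon_s+n^{-A}\qquad\text{whenever }0\le s\le s'\le\bar t\text{ and }\|g_s\|_\infty\le n^A .
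$$
\end{thm}

\begin{rmk}
(i) The last assertion is the counterpart on random graphs of the mean field theorem in \cite{EM}. The algorithm is given no decomposition of the state space, and none is constructed in the proof.

(ii) In zero field the two phases keep equal weights, which is why annealing suffices. On the second part of the path resampling is needed in general. Already on the complete graph, a single chain can remain in the metastable minus phase.

(iii) Ferromagnets can be sampled in polynomial time by specialized cluster algorithms \cite{GJ}. The theorem shows that a general-purpose method with local moves does so as well on random graphs.

(iv) Our exponents $K$ are large and grow with $\beta$ and $A$. On random regular graphs at a fixed $t>t_c$, the bounds in \cite{GS} are much better. We do not prove (\ref{eq:wpi}) without the additive term.
\end{rmk}

\subsection{Relaxation from the ground states}

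Let $\delta_+$ and $\delta_-$ be the point masses at the two constant configurations.

\begin{thm}\label{thm:plus}
For all $t\in[0,\beta]$ and $T\ge n^K$,
$$
\big\|\tfrac12(\delta_++\delta_-)\,e^{T\LL_{t,0}}-\mu_{t,0}\big\|_{\mathrm{TV}}\le n^{-A}.
$$
\end{thm}

\section{Proofs}

\subsection{A Poincar\'e inequality for the random-cluster measure}

The following lemma is a version of the theorem of Guo and Jerrum \cite{GJ}. We include a proof because we need constants that do not depend on the weights. It combines the paths of \cite{JS}, the coupling of \cite{GrJ}, and a conditioning argument similar to that of \cite{CFJ}.

\begin{lem}\label{lem:fk}
Let $\phi(\omega)\propto y^\omega2^{k(\omega)}$ on the subsets of the edge set $E$ of a finite multigraph. For a function $p$ put $d_e(\omega)=|p(\omega)-p(\omega\setminus e)|$ and $\mathcal D(p)=\sum_e\phi(d_e^2)$. Then $\var_\phi(p)\le8|E|^2\mathcal D(p)$.
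\end{lem}

\begin{proof}
We may assume that all $y_e>0$. We first show that for any vertices $u\ne v$,
\begin{equation}\label{eq:cov}
\big|\cov_\phi(p,1\{u\leftrightarrow v\})\big|\le2\sum_e\phi(d_e)\le2\big(|E|\,\mathcal D(p)\big)^{1/2}.
\end{equation}
Let $\theta_e=y_e/(2+y_e)$, and let $\xi$ contain each $e$ independently with probability $\theta_e$. Let $\mathcal O_{uv}$ be the family of edge sets whose set of odd-degree vertices is the symmetric difference $\{u\}\oplus\{v\}$, and put $Z_0=\sum_{\zeta\in\mathcal O_{uu}}\theta^\zeta$. A set $\omega$ contains no member of $\mathcal O_{uv}$ unless $u\leftrightarrow v$. In that case the number of members it contains is a fixed multiple of $2^{|\omega|+k(\omega)}$. Hence, for every function $p$,
\begin{equation}\label{eq:sprinkle}
\sum_{\zeta\in\mathcal O_{uv}}\theta^\zeta\,\bar p(\zeta)=Z_0\,\phi(p\,1\{u\leftrightarrow v\}),\qquad \bar p(\zeta):=\E[p(\zeta\cup\xi)].
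\end{equation}
For $(\zeta,\zeta')\in\mathcal O_{uv}\times\mathcal O_{uu}$ choose a simple path $\gamma\subset\zeta\oplus\zeta'$ from $u$ to $v$, depending only on $\zeta\oplus\zeta'$. The map $(\zeta,\zeta')\mapsto(\zeta'\oplus\gamma,\zeta\oplus\gamma)$ is a weight-preserving involution. So the covariance equals
$$
Z_0^{-2}\sum_{\zeta,\zeta'}\theta^\zeta\theta^{\zeta'}\big(\bar p(\zeta)-\bar p(\zeta\oplus\gamma)\big).
$$
Toggle the edges of $\gamma$ one by one, starting at $u$, in both sets. To the step that toggles $e$, associate that pair $(\chi,\chi')$ just before or after the step for which $e\in\chi$. It has the same weight as $(\zeta,\zeta')$ and lies in $\mathcal O_{zv}\times\mathcal O_{uz}$ for an endpoint $z$ of $e$. It determines $\gamma$ and $z$, and hence $(\zeta,\zeta')$. The step changes $\bar p$ by at most $\bar d_e(\chi)$. Summing over $\chi$ and $\chi'$ by (\ref{eq:sprinkle}), and then over $e$ and $z$, gives (\ref{eq:cov}).

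Now let $e=uv$ and $\alpha=\phi(e\in\omega)$. Let $\phi^0,\phi^1$ be the laws of the other edges given that $e$ is absent or present, and let $p^0,p^1$ be the corresponding restrictions of $p$. Since $\phi^1\propto(1+1\{u\leftrightarrow v\})\phi^0$, the variance of the conditional expectation of $p$ given the state of $e$ is at most
$$
2\alpha\,\phi^1\big((p^1-p^0)^2\big)+2(1-\alpha)\cov_{\phi^0}(p^0,1\{u\leftrightarrow v\})^2\ \le\ 8|E|\,\mathcal D(p).
$$
Reveal the edges one at a time. Each conditional law is a random-cluster measure on a minor, so this estimate bounds the variance of each of the $|E|$ martingale increments.
\end{proof}

\subsection{Ordering and counting cuts}

\begin{lem}\label{lem:order}
The vertices of a connected graph $C$ can be ordered so that for each $x$ there is a cut at $x$ whose edge set contains all edges between the predecessors of $x$ and the rest of $C$.
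\end{lem}

\begin{proof}
We first order a tree $T$. Take a vertex $c$ such that all components of $T-c$ have size at most $|T|/2$. From $c$, enter the two largest components, as far as they exist, and always continue into the largest subtree ahead. This produces a path. If $v$ is on the path, each component of $T-v$ that misses the path is no larger than each of the two that meet it. Go along the path. At each $v$, list $v$, and then list one after another the components of $T-v$ that miss the path, each ordered recursively.

For $C$, list $W_0$ and then the trees of $C-W_0$ one after another. If $x\in W_0$, the cut $W_0$ works. Otherwise let $T_1\supset\dots\supset T_k$ be the trees of the recursion that contain $x$, and let $v_i$ be the vertex on the path of $T_i$ closest to $x$. This defines a cut $W$ at $x$, and each component of $C-W$ lies entirely before or entirely after $x$.
\end{proof}

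For a connected graph $U$ and a nonempty set $X$ of its vertices, let $\Sigma_U(X)$ be obtained by repeatedly deleting vertices of degree one that are not in $X$. It increases with $X$, and it contains every cycle and every simple path between vertices of $X$. By counting edges,
\begin{equation}\label{eq:skeleton}
\sum_{v\in\Sigma_U(X)}\big(\deg_{\Sigma_U(X)}(v)-2\big)^+\le2\rk(U)+|X|.
\end{equation}

\begin{lem}\label{lem:count}
Fix an edge set $\xi$, a vertex $x\in V$ and $w\in\mathbb N$. Consider sets $F,F'\subset\xi$ of size at most $w$, and put $\omega'=\xi\setminus(F\cup F')$. Suppose that $F$ is the edge set of a cut $W$ at $x$ of the cluster of $x$ in $\omega'\cup F$, and that the same holds for $F'$ with a cut $W'$. Then there are at most $n^82^{24w}$ possibilities for $W\cup W'$, and at most $n^82^{28w}$ for $(F,F')$.
\end{lem}

\begin{proof}
Let $U$ be the cluster of $x$ in $\xi$. We may assume that $|U|>1$. It is the union of the two clusters in the statement, so all clusters of $\omega'$ inside $U$ are trees, and $\rk(U)\le2w$. The vertices of $\mathcal W=W\cup W'$ are isolated in $\omega'$. Thus $F\cup F'$ is exactly the set of edges of $U$ incident to $\mathcal W$. It follows that $|\mathcal W|\le4w$, and that $\mathcal W$ leaves at most $3^{2w}$ choices for $(F,F')$.

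We describe a random procedure, depending only on $U$ and $x$, that outputs any given admissible $\mathcal W$ with probability at least $n^{-8}2^{-24w}$. This will prove the lemma. Start with $X=\{x\}$, and let $R$ consist of $x$ and four independent uniform vertices of $U$. Then repeat the following steps.
\begin{enumerate}
\item For each vertex of degree at least three in $\Sigma_U(X)$ that has not been examined before, toss a fair coin to decide whether to add it to $R$.
\item For each component of $U-R$ that has not occurred before, toss a fair coin to decide whether to call it active.
\item If no component of $U-R$ is active, output $R$. Otherwise add to $X$ two independent uniform vertices of the union $Y$ of the active components.
\end{enumerate}

Fix $W$ and $W'$, with sequences $(v_i,T_i)_{i\le k}$ and $(v_i',T_i')_{i\le k'}$. We specify outcomes that lead to $\mathcal W$. The four initial vertices should be $v_{k-1}$, $v'_{k'-1}$, and the distinguished cycle vertex of each of the two clusters if it has rank one. Any of these that does not exist is replaced by $x$. The coins should add exactly the examined vertices lying in $\mathcal W$, and should call active exactly the components meeting $\mathcal W$. Then $W_0\cup W_0'\subset R$ after the first execution of step (1).

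Suppose that $R\ne\mathcal W$ in step (3). Let $i$ and $j$ be minimal with $v_i\notin R$ and $v'_j\notin R$. If one of these indices does not exist, take the corresponding tree to be empty. By symmetry assume that $|T_i|\ge|T'_j|$. Every edge of $F$ that avoids $R$ lies in $T_i$, every edge of $F'$ that avoids $R$ lies in $T'_j$, and both trees are unions of clusters of $\omega'$. Hence no edge of $U-R$ leaves $T_i\cup T'_j$. This set contains $\mathcal W\setminus R$, and so
$$
|Y|\le2|T_i| .
$$
Since $i\le k-2$, the arms of $v_i$ are clusters of $\omega'$ with at least two vertices. They therefore avoid $\mathcal W$. Being adjacent to $v_i$, they lie in $Y$. We require the first new vertex to fall in $A_i^1$ and the second in $A_i^2$, which has probability at least
\begin{equation}\label{eq:hit}
\tfrac14\big(|T_{i+1}|/|T_i|\big)^2 .
\end{equation}
Now $v_i$ is joined to these two vertices and to $x$ by three otherwise disjoint paths. It is thus examined and added to $R$ in the next step (1).

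Each index is used at most once. The product of the ratios $|T_{i+1}|/|T_i|$ along either sequence is at least $1/n$, and there are fewer than $4w$ factors (\ref{eq:hit}). Their product is therefore at least $n^{-4}2^{-8w}$. Moreover $|X|\le8w$, so by (\ref{eq:skeleton}) at most $12w$ coins are tossed in step (1). Each new component in step (2) is adjacent to a vertex that has just entered $R$. Hence that step uses at most $\sum_{v\in\mathcal W}\deg_U(v)\le4w$ coins in total. Together with the factor $n^{-4}$ for the initial vertices, this gives the claimed probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

We omit the indices $t,h$, and take expectations under $P$. Let $p(\omega)=\E[f|\omega]$. If $p(\omega)\ne p(\omega\setminus e)$, then $e$ joins two clusters of $\omega\setminus e$. In this case $\phi(\omega)=\frac12y_e\,\phi(\omega\setminus e)$, and the law of $\sigma$ given $\omega$ is its law given $\omega\setminus e$ conditioned on an event of probability $1/2$. Hence $d_e(\omega)^2\le\var(f|\omega\setminus e)$. There are at most $n^2$ edges, so Lemma \ref{lem:fk} yields
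\begin{equation}\label{eq:sw}
\var(f)=\E[\var(f|\omega)]+\var_\phi(p)\le5n^6e^{2t+2h}\,\E[\var(f|\omega)] .
\end{equation}

For $\omega\notin\mathcal B$, the Efron--Stein inequality and $|f|\le1$ give
$$
\var(f|\omega)\le\frac12\sum_C\E\big[\,|f(\sigma)-f(\sigma^C)|\ \big|\,\omega\big],
$$
where $C$ runs over the clusters of width at most $w$ that do not contain $\g$. This also holds in the second case of the theorem. Indeed, by evenness we may fix the sign of the one exceptional cluster without changing either side.

Flip each $C$ vertex by vertex in the order of Lemma \ref{lem:order}. For $x\in C$ let $D$ be the set of predecessors, and let $F$ be the edge set of the associated cut. Put $\tau=\sigma^D$ and $\omega'=\omega\setminus F$. Then $\tau$ is constant on the clusters of $\omega'$, the vertex $x$ is isolated in $\omega'$, and $P(\sigma,\omega)=y^FP(\tau,\omega')$. Moreover $(x,\tau,\omega',F)$ determines $(\sigma,\omega)$. Consequently
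\begin{equation}\label{eq:flow}
\E[\var(f|\omega)]\le\phi(\mathcal B)+\frac12\sum_x\E\big[N_x(\omega)\,|f(\sigma)-f(\sigma^x)|\big].
\end{equation}
Here $N_x(\omega')=\sum_Fy^F$, and the sum is over the sets $F$ disjoint from $\omega'$, with $|F|\le w$, that are the edge set of a cut at $x$ of the cluster of $x$ in $\omega'\cup F$.

For two such sets put $\xi=\omega'\cup F\cup F'$. Then
$$
\phi(\omega')\,y^Fy^{F'}\le2^{|F\cup F'|}\,y^{F\cap F'}\phi(\xi)\le(4e^{2t})^w\phi(\xi).
$$
By Lemma \ref{lem:count}, $\phi(N_x^2)\le n^8(2^{15}e^t)^{2w}$. Finally, $N_x$ vanishes unless $x$ is isolated, and
$$
P(\sigma,\ x\text{ isolated})=P(\sigma^x,\ x\text{ isolated})\le\min(\mu(\sigma),\mu(\sigma^x)).
$$
By the Cauchy--Schwarz inequality, the sum in (\ref{eq:flow}) is at most $n^4(2^{15}e^t)^w\cdot n\,(2\EE(f))^{1/2}$. The assertion follows from (\ref{eq:sw}).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:unique}}

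Let $B$ be the set of half-edges of the core that are attached to vertices of core degree at least three. Following the paths of the core defines a perfect matching $\kappa$ of $B$. The components of $\kappa$ correspond to the components of $\omega$ of rank at least two, and they have the same ranks. Exchanging two elements of $B$ in $\omega$ leaves $B$ unchanged and exchanges them in $\kappa$. So the law of $\kappa$ given $B$ is $\Lambda$-tolerant.

We may therefore work with a tolerant perfect matching $\kappa$ of $m$ fixed half-edges, all degrees being at least three. For a vertex set $U$, let $\vol U$ be its number of half-edges and $\partial U$ the number of edges leaving it. We have to bound the probability that some $U$ satisfies
\begin{equation}\label{eq:closed}
\partial U=0,\qquad2r<\vol U\le m/2 .
\end{equation}

\emph{Small sets.} This part is the usual first moment proof of expansion. Given $i$ pairs of $\kappa$, tolerance shows that any further pair is present with probability at most $\Lambda/(m-2i-1)$. Let $\vol U=a\le m/2$ and $b\le a$. If $\partial U\le b$, then $U$ spans at least $i=\lceil(a-b)/2\rceil$ edges. This has probability at most $2^aa^i(2\Lambda/m)^i$. There are at most $m/3$ vertices, and hence at most $(em/a)^{a/3}$ sets of volume at most $a$. With $C_1=6\Lambda$ we obtain
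\begin{equation}\label{eq:first}
\E\,\#\{U:\vol U=a,\ \partial U\le b\}\le C_1^a\,(a/m)^{a/6-b/2}.
\end{equation}
Fix $\delta>0$ with $C_1\delta^{1/12}\le1/2$. Then
\begin{equation}\label{eq:small}
Q(\exists\,U:\vol U=a,\ \partial U\le a/6)\le2^{-a}\qquad(1\le a\le\delta m).
\end{equation}
This settles (\ref{eq:closed}) for volumes up to $\delta m$.

Let $Y_b$ be the number of sets with $\vol U\le\delta m$ and $\partial U\le b$. For $b<a\le\delta m$ the right hand side of (\ref{eq:first}) is at most $C_1^b(m/b)^{b/3}2^{b-a}$. Counting all sets of volume at most $b$ separately, we get
\begin{equation}\label{eq:Y}
\E[Y_b]\le2C_1^b(m/b)^{b/3}\qquad(1\le b\le m).
\end{equation}

\emph{Large sets.} It remains to show that (\ref{eq:closed}) has a solution with $\vol U>\delta m$ with probability at most $Ce^{-cm}$. This suffices, since (\ref{eq:closed}) forces $m>4r$. We may assume that $m$ is large. Let
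$$
k=2^{\lceil1/\delta\rceil}+1,\qquad\alpha=2^{-k}\delta,\qquad j=\lfloor\gamma m\rfloor,
$$
where $0<\gamma\le\alpha/(12(k+1))$ will be chosen below. Let $\mathcal A$ be the event that every set with volume in $[\alpha m,\delta m]$ has $\partial U>\alpha m/6$. By (\ref{eq:small}), $Q(\mathcal A^c)\le2^{1-\alpha m}$. Let $\mathcal A'$ be the event that all these sets have $\partial U>2kj$. Changing $2j$ edges of a matching in $\mathcal A$ yields a matching in $\mathcal A'$.

We claim that on $\mathcal A'$,
\begin{equation}\label{eq:cuts}
\#\{U:\partial U\le2j\}\le k\,Y_{4j}.
\end{equation}
Any $k$ such sets generate a partition with at most $2^k$ atoms, each with boundary at most $2kj$. Every atom thus has volume below $\alpha m$ or above $\delta m$. There are fewer than $1/\delta$ atoms of the second kind, so two of the $k$ sets contain the same ones. Their symmetric difference has volume at most $\delta m$. Now take a maximal family of sets with boundary at most $2j$ whose pairwise symmetric differences have volume above $\delta m$. It has fewer than $k$ members, and every set counted in (\ref{eq:cuts}) differs from a member by a set counted in $Y_{4j}$. This proves the claim.

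Fix $U$ with $\delta m<\vol U\le m/2$, and a matching with $\partial U=0$. Delete $j$ edges inside $U$ and $j$ edges outside, and match the freed half-edges across the boundary. This gives at least $(\delta m/2j)^{2j}(2j)!$ matchings, each at most $2j$ switchings away from the original one. Each of them arises from at most $((2j-1)!!)^2\le(2j)!$ matchings. Hence
$$
Q(\partial U=0,\ \mathcal A)\le\Big(\frac{2j\Lambda}{\delta m}\Big)^{2j}Q(\partial U=2j,\ \mathcal A').
$$
By (\ref{eq:cuts}) and (\ref{eq:Y}), the sum over $U$ is at most
$$
\Big(\frac{2j\Lambda}{\delta m}\Big)^{2j}\,2k\,C_1^{4j}\Big(\frac m{4j}\Big)^{4j/3}\le2k\,(C_2\gamma^{2/3})^j,
$$
where $C_2$ depends only on $\Lambda$. It remains to choose $\gamma$ with $C_2\gamma^{2/3}\le1/2$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:wpi}}

Constants $c,C$ may depend on $\beta$ and on $\Delta$ or $a_\pm$. Write $\omega=(\omega^\circ,S)$, where $\omega^\circ$ consists of the edges within $V$ and $S$ is the set of neighbors of $\g$. Let $\omega^\circ/S$ be the multigraph obtained by identifying the vertices of $S$. For $t\in(0,\beta]$ and $h\ge0$, let $\bar\phi$ be the average of the probability measure $\phi_{t,h}$ over $J$.\smallskip

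\emph{Step 1: Ranks.} We claim that, uniformly in $t$ and $h$,
\begin{equation}\label{eq:ranks}
\bar\phi\big(\text{two components of }\omega^\circ/S\text{ have rank}>r\big)\le Ce^{-cr}.
\end{equation}
Tolerance does not depend on how half-edges are grouped into vertices. So it is preserved when a fixed set $S$ is identified.

In case (D) we may average over the configuration model instead, since it is simple with probability bounded away from zero \cite{Bo}. The graph is then a uniform perfect matching of half-edges, and $\omega^\circ$ is a subset of it. A switching in $\omega^\circ$, with $S$ and the remaining edges of the graph fixed, changes $2^{k(\omega)}$ by a factor of at most $4$. By (\ref{eq:fk}) it changes $Z$ by a factor of at most $e^{4\beta}$. So the law of $\omega^\circ$ given $S$ is $4e^{4\beta}$-tolerant, and Theorem \ref{thm:unique} applies.

In case (I) put $\lambda=t/n$. Setting $J_e$ to zero changes $Z$ by a factor of at most $e^{2\beta}$, and makes it independent of $J_e$. Since $c\lambda\le\E[y_e]\le C\lambda$, it follows that
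\begin{equation}\label{eq:energy}
c\lambda\,\bar\phi(\omega^\circ,S)\le\bar\phi(\omega^\circ\cup e,S)\le C\lambda\,\bar\phi(\omega^\circ,S)\qquad(e\notin\omega^\circ).
\end{equation}
Consider all pairings $\chi$ that use half-edges $(v,1),\dots,(v,b_v)$ at each $v\in V$, with arbitrary $b_v\ge0$. Let $\hat\chi$ be the simple graph obtained by erasing loops and multiplicities. Define
$$
Q_S(\chi)=\bar\phi(\hat\chi,S)\,\lambda^{|\chi|-|\hat\chi|}\Big/\prod_vb_v!\ ,
$$
where $|\cdot|$ counts edges. By (\ref{eq:energy}), $Q_S$ is $C$-tolerant. A multigraph with multiplicities $m_e$ and $l_v$ loops at $v$ arises from $\prod b_v!/(\prod m_e!\prod2^{l_v}l_v!)$ pairings. Hence $Q_S$ gives a simple graph $\omega^\circ$ the mass $\bar\phi(\omega^\circ,S)$, and the total masses of the $Q_S$ sum to at most $e^{t/2}\bar\phi(e^{\lambda|\omega^\circ|})$. This is bounded, because by (\ref{eq:energy}) the graph $\omega^\circ$ is stochastically dominated by $G(n,C\lambda)$. Theorem \ref{thm:unique}, applied to each normalized $Q_S$, gives (\ref{eq:ranks}).\smallskip

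\emph{Step 2: Widths.} Let $r\in\mathbb N$, $k_0=1+\lceil\log_3n\rceil$ and $w_1=6r+4k_0$. We claim that
\begin{equation}\label{eq:widths}
\bar\phi\big(\text{a component of }\omega^\circ\text{ has rank}\le r\text{ and width}>w\big)\le n^9e^{Cw_1-w}.
\end{equation}
In case (D) this follows from (\ref{eq:width}). In case (I), suppose that a component $U$ of rank at most $r$ has a cut $W$ at $x$ with more than $w$ edges. Let $X$ consist of $x$ and one vertex from each arm. Then $W\subset\Sigma_U(X)$. By (\ref{eq:skeleton}), at most $2|W|+2r+|X|\le w_1$ edges of the cut lie in $\Sigma_U(X)$. Each of the others attaches a tree disjoint from $\Sigma_U(X)$. Let $\omega^-$ be $\omega^\circ$ without these other edges.

The component $U^-$ of $x$ in $\omega^-$ has the same core as $U$ and contains all the arms. The trees $T_i\cap U^-$ show that $W$ is a cut of $U^-$ at $x$, now with at most $w_1$ edges. By Lemma \ref{lem:count} with $W=W'$, there are at most $n^82^{24w_1}$ choices of $W$ given $\omega^-$ and $x$. To recover $\omega^\circ$ one adds $j>w-w_1$ of the at most $nw_1$ pairs meeting $W$. By (\ref{eq:energy}), the probability in (\ref{eq:widths}) is at most
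$$
n^92^{24w_1}\sum_{j>w-w_1}\frac{(Cw_1)^j}{j!}\ \le\ n^92^{24w_1}e^{w_1-w}e^{eCw_1},
$$
which proves the claim.\smallskip

\emph{Step 3: Uniformity.} Put $B=3A+8$. Let $\mathcal C$ be the union of the events in (\ref{eq:ranks}) and (\ref{eq:widths}). We can choose first $r$ and then $w$, both of order $\log n$, so that $\bar\phi(\mathcal C)\le n^{-A-B-6}$. If $t$ and $h$ are increased by at most $n^{-2}$, the numerator in (\ref{eq:fk}) does not decrease, and $Z$ grows by a factor of at most $e^3$. So it suffices to control $\phi_{t,h}(\mathcal C)$ on a grid of $O(n^5)$ points. By Markov's inequality, with probability $1-O(n^{-A-1})$,
\begin{equation}\label{eq:uniform}
\phi_{t,h}(\mathcal C)\le n^{-B}\qquad\text{for all }t\in[0,\beta],\ h\in[0,n].
\end{equation}
Whenever $h\le A\log n$ and $\phi_{t,h}(\mathcal B)\le2n^{-B}$, Theorem \ref{thm:gen} gives
$$
\var_{t,h}(f)\le n^{K'}\EE_{t,h}(f)^{1/2}+\tfrac12n^{-A}\qquad(|f|\le1)
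$$
for a constant $K'$. This implies (\ref{eq:wpi}) with $K=2K'+A$. If $h=0$ then $S=\emptyset$, and outside $\mathcal C$ at most one cluster has width above $w$. This proves (i).\smallskip

\emph{Step 4: The field.} Given $J$, the graph $\omega^\circ$ is dominated by independent percolation with probabilities $1-e^{-2tJ_e}\le2tJ_e$. Choose $\beta_0>0$ such that $2\beta_0\Delta<1$, respectively $2\beta_0a_+<1$. For $t\le\beta_0$, comparison with a subcritical branching process shows that the number of edges in the component of a given vertex has exponential tails under $\bar\phi$. In this range we may thus enlarge $w$ and include in $\mathcal C$ the event that some component of $\omega^\circ$ has more than $w$ edges. Then (ii) holds with $h_1=0$.

Now let $t\ge\beta_0$. Let $k_S$ be the number of components of $\omega^\circ$ that meet $S$. The component of $S$ in $\omega^\circ/S$ has rank at least $I:=|S|-k_S$. Hence $\mathcal B\subset\mathcal C\cup\{I\le r\}$. Put $\psi(h)=\log\mu_{t,0}(e^{h\sum_v\sigma_v})$ and
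$$
a(h)=\frac{e^{\psi(h)}}{(\cosh h)^n}=\phi_{t,0}\Big(\prod_U\frac{\cosh(h|U|)}{(\cosh h)^{|U|}}\Big),
$$
where $U$ runs over the components of $\omega^\circ$. This function is nondecreasing, and $a(0)=1$. The measure $\phi_{t,h}$ is proportional to $\phi_{t,0}(\omega^\circ)(e^{2h}-1)^{|S|}2^{-k_S}$. These weights sum to $e^{hn+\psi(h)}$. After multiplication by $2^{-I}$ they sum to $e^{hn}(\cosh h)^n$. Therefore
\begin{equation}\label{eq:anchor}
\phi_{t,h}(I\le r)\le2^r\,\phi_{t,h}(2^{-I})=2^r/a(h).
\end{equation}

Each factor with $|U|\ge2$ in the product is at least $(1+\tanh^2h)^{|U|/3}$, since $\cosh(z+z')\ge\cosh z\cosh z'$. A vertex $v$ is isolated with probability at most $\prod_u(1-\tanh(tJ_{uv}))\le e^{-\beta_0\sum_uJ_{uv}}$. Furthermore,
$$
\sum_v\big(1-e^{-\beta_0\sum_uJ_{uv}}\big)\ge cn .
$$
This is clear in case (D). In case (I) it holds with probability $1-e^{-cn}$, by Hoeffding's inequality applied after restricting the sums to $v\le n/2<u$. Jensen's inequality now gives $\log a(h)\ge cnh^2$ for $h\le1$.

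We can thus define $h_1\in[0,1]$ by $a(h_1)=2^rn^B$. By (\ref{eq:uniform}) and (\ref{eq:anchor}), $\phi_{t,h}(\mathcal B)\le2n^{-B}$ for $h_1\le h\le n$, which gives (\ref{eq:wpi}). Moreover
$$
\psi(h_1)\le\log a(h_1)+nh_1^2/2\le C\log a(h_1)=O(\log n).
$$
By the GHS inequality \cite{GHS}, $\psi'$ is concave on $[0,\infty)$. Since $\psi(0)=\psi'(0)=0$, this implies $\psi(2h)\le4\psi(h)$. The left hand side of (\ref{eq:warm}) is $e^{\psi(2h_1)-2\psi(h_1)}\le e^{2\psi(h_1)}$, which completes the proof.\hfill$\square$

\subsection{Annealing and particle estimates}

The next two lemmas apply to any path $(\pi_s)_{0\le s\le\ell}$ with $\partial_s\pi_s=-\bar U_s\pi_s$ and $|\bar U_s|\le u$, and to any $\pi_s$-reversible generators $\LL_s$.

\begin{lem}\label{lem:anneal}
Suppose that $M_s\ge M$, and that $\var_s(f)\le C_0\EE_s(f)+\delta$ for all $s$ and all $|f|\le1$. Then the chain $X_s$ with generator $M_s\LL_s$ and initial law $\pi_0$ satisfies
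$$
\big|\E[f(X_\ell)]-\pi_\ell(f)\big|\le u\Big(\frac{C_0\ell(1+u\ell)}{2M}+\ell^2\delta\Big)^{1/2}\qquad(|f|\le1).
$$
If all $\pi_s$ and $\LL_s$ are invariant under $\sigma\mapsto-\sigma$, the assumption is needed only for even functions.
\end{lem}

\begin{proof}
Let $f_s=\E[f(X_\ell)|X_s=\cdot\,]$. Then $|f_s|\le1$ and
$$
\frac d{ds}\pi_s(f_s)=-\pi_s(\bar U_sf_s),\qquad\frac d{ds}\pi_s(f_s^2)=2M_s\EE_s(f_s)-\pi_s(\bar U_sf_s^2).
$$
By the second identity, $\int\EE_s(f_s)\,ds\le(1+u\ell)/(2M)$. By the first, the error is at most $u\int\var_s(f_s)^{1/2}ds$. Now apply the Cauchy--Schwarz inequality. In the symmetric case the odd part of $f$ contributes nothing, and $f_s$ is even if $f$ is.
\end{proof}

Let $R_{s',s}$ be the transition operator of the chain run backwards along the path, from $s'$ to $s\le s'$. By reversibility, $r\mapsto\pi_r(R_{r,s}g\cdot q_{r,s'}f)$ has derivative zero. Thus
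\begin{equation}\label{eq:dual}
\pi_s(g\,q_{s,s'}f)=\pi_{s'}(f\,R_{s',s}g),
\end{equation}
which is an integrated form of the equation for $g_s$ in \cite{EM}. In particular, $q_{s,s'}1$ is the density of $\pi_{s'}R_{s',s}$ with respect to $\pi_s$.

\begin{lem}\label{lem:particles}
Suppose that $0\le U_s\le u$, and let $L\ge u\ell$ be a positive integer. Assume that $\pi_s((q_{s,s'}1-\Gamma)^+)\le\delta$ for all $s\le s'$, where $\Gamma\ge1$. Then, with an absolute constant $C$,
$$
\E\big|\eta_\ell^N(f)-\pi_\ell(f)\big|\le C\big(L\Gamma\,(L/N)^{1/2}+L^2\delta\big)\qquad(|f|\le1).
$$
If $\Gamma=1$, the factor $L\Gamma$ can be omitted.
\end{lem}

\begin{proof}
We use the standard martingales, cf.\ \cite{DMM}, \cite{EM2}. Write $\eta_s=\eta_s^N$ and $\Theta_s=\exp(-\int_0^s\eta_r(\bar U_r)\,dr)$. Suppose that $\partial_sv_s=-M_s\LL_sv_s+\bar U_sv_s$. Applying the generator of the particle system shows that $\Theta_s\eta_s(v_s)$ is a martingale, and that its predictable quadratic variation has density
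\begin{equation}\label{eq:qv}
\frac{\Theta_s^2}N\sum_{\sigma\ne\sigma'}\eta_s(\sigma)\big(M_s\LL_s(\sigma,\sigma')+U_s(\sigma)\eta_s(\sigma')\big)\big(v_s(\sigma')-v_s(\sigma)\big)^2 .
\end{equation}
In particular $\E[\Theta_s\eta_s]=\pi_s$.

Let $s_j=j\ell/L$ and fix $k\le L$. Define $v$ backwards from $v_{s_k}=f$ as follows. On $(s_{j-1},s_j]$ put $v_s=q_{s,s_j}v_{s_j}$, and let $v_{s_{j-1}}$ be $q_{s_{j-1},s_j}v_{s_j}$ truncated to $[-\Gamma,\Gamma]$. Then $|v_s|\le\min(e\Gamma,\,q_{s,s_k}1)$. So each truncation changes the function by at most $\delta$ in $L^1(\pi_{s_{j-1}})$. Between truncations $\pi_s(v_s)$ is constant. Hence
$$
\Theta_{s_j}\eta_{s_j}(v_{s_j})=\pi_{s_k}(f)+\mathcal M_j+\mathcal R_j,\qquad\E\max_{j\le k}|\mathcal R_j|\le2L\delta,
$$
where $\mathcal M$ is a martingale with $\mathcal M_0=\eta_0(v_0)-\pi_0(v_0)$.

Let $\tau$ be the first $j$ with $\Theta_{s_j}>2$. Up to time $s_{\tau\wedge k}$ we have $\Theta\le2e$. The identity $\frac d{ds}\pi_s(v_s^2)=2M_s\EE_s(v_s)+\pi_s(\bar U_sv_s^2)$ bounds the integral of $M_s\EE_s(v_s)$ over each interval by $C\Gamma^2$. Using $\Theta^2\le2e\Theta$ and $\E[\Theta_s\eta_s]=\pi_s$ in (\ref{eq:qv}), we obtain $\E[\mathcal M_{\tau\wedge k}^2]\le C\Gamma^2L/N$. Thus, with $T=s_{\tau\wedge k}$,
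\begin{equation}\label{eq:stopped}
\E\big|\Theta_T\eta_T(v_T)-\pi_{s_k}(f)\big|\le\epsilon:=C\big(\Gamma(L/N)^{1/2}+L\delta\big).
\end{equation}
Taking $f=1$ gives $\mathbb P(\tau=k)\le\epsilon$, and so $\mathbb P(\tau<L)\le L\epsilon$. Applying (\ref{eq:stopped}) with $k=L$ to $f$ and to $1$ gives
$$
\E|\eta_\ell(f)-\pi_\ell(f)|\le2\epsilon+2\,\mathbb P(\tau<L).
$$
If $\Gamma=1$, take $k=L$ and $f=1$. Then $v_{s_j}\le1$ and $\pi_{s_j}(1-v_{s_j})\le L\delta$ for all $j$. Hence (\ref{eq:stopped}) yields the better bound $\mathbb P(\tau<L)\le\E|\Theta_T-1|\le\epsilon+2L^2\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smc}}

With probability $1-e^{-cn}$ we have $\sum_eJ_e\le Cn$, so we may take $u$ and $L$ of order $n$. Let $B$ be any large constant. We apply Theorem \ref{thm:wpi} with $2B+3$ in place of $A$, and Lemma \ref{lem:anneal} to parts of the path in either direction. If $M_s$ exceeds a suitable power of $n$, we obtain the following, with distances measured in $L^1$.
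\begin{enumerate}
\item[a)] In zero field, a chain started in equilibrium and run between any two inverse temperatures in $[0,\beta]$ ends within $n^{-B}$ of equilibrium.
\item[b)] At fixed $t\le\beta$, the same holds between any two fields in $[h_1,(B+1)\log n]$.
\end{enumerate}

Let $\bar h=0$. The assertion on annealing is a). By a) and (\ref{eq:dual}),
\begin{equation}\label{eq:q1}
\pi_s(|q_{s,s'}1-1|)\le n^{-B}\qquad(s\le s'\le\bar t).
\end{equation}
So Lemma \ref{lem:particles} with $\Gamma=1$ gives the particle bound. By (\ref{eq:dual}), $g_{s'}$ is $R_{s',s}g_s$ divided by its mean under $\pi_{s'}$. If $\|g_s\|_\infty\le n^A$, then Jensen's inequality and (\ref{eq:q1}) give
$$
\varepsilon_{s'}\le\frac{\pi_{s'}\big(R_{s',s}(g_s-1)^2\big)}{\pi_{s'}(R_{s',s}g_s)^2}\le\frac{\varepsilon_s+n^{2A-B}}{(1-n^{A-B})^2}.
$$
This proves (ii).

For (i) we use the following observation. Let $\rho$ be a probability measure whose density $p$ with respect to $\mu_{t,h}$ is an increasing function of $\sigma$. Suppose that
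\begin{equation}\label{eq:dom}
\rho(D)\le\mu_{t,h_1}(D)+2n^{-B}\qquad\text{for all increasing sets }D.
\end{equation}
The set $D=\{p>\Gamma\}$ is increasing, so $\mu_{t,0}(D)\le\mu_{t,h}(D)\le1/\Gamma$. By (\ref{eq:warm}) and the Cauchy--Schwarz inequality, we can fix $\Gamma$, a power of $n$, such that for every such $\rho$,
\begin{equation}\label{eq:tail}
\rho(p>\Gamma)\le3n^{-B}.
\end{equation}

Let $t=\bar t\le s\le s'$, with corresponding fields $h\le h'$, and let $\rho=\pi_{s'}R_{s',s}$. Its density $q_{s,s'}1(\sigma)$ is proportional to $\E[\exp(-\int_s^{s'}G(X_r)\,dr)\,|\,X_s=\sigma]$, which is increasing in $\sigma$ by attractiveness. If $h\ge h_1$, then $\rho$ is within $n^{-B}$ of $\pi_s$ by b). If $h<h_1$, then the law of the backward chain satisfies (\ref{eq:dom}) when the field equals $\min(h',h_1)$. This follows from b) if $h'\ge h_1$, and from stochastic monotonicity otherwise. Coupling with the stationary chain in the field $h_1$ shows that (\ref{eq:dom}) persists as the field decreases to $h$. In both cases,
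$$
\pi_s\big((q_{s,s'}1-\Gamma)^+\big)\le3n^{-B}.
$$
Finally, for $s\le\bar t\le s'$,
$$
(q_{s,s'}1-\Gamma)^+\le\Gamma\,|q_{s,\bar t}1-1|+q_{s,\bar t}\,(q_{\bar t,s'}1-\Gamma)^+ .
$$
The last term has $\pi_s$-mean at most $3n^{-B}$, since $\pi_sq_{s,\bar t}=\pi_{\bar t}$. Keeping $h_1$ and $\Gamma$ fixed, we increase the lower bound on $M_s$ so that (\ref{eq:q1}) holds with $n^{-B}/\Gamma$ in place of $n^{-B}$. Lemma \ref{lem:particles} now applies with $\delta=4n^{-B}$, and (i) follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:plus}}

We keep $B$, $h_1$ and $\Gamma$ from the previous proof, and put $h_2=(B+1)\log n$. Under $\phi_{t,h_2}$ each edge to $\g$ is present with probability at least $\tanh h_2$. So $\delta_+$ is within $ne^{-2h_2}\le n^{-B}$ of $\mu_{t,h_2}$ in total variation. Start a chain in $\delta_+$ and lower the field from $h_2$ to $h_1$ as in b). In the time scale of $\LL_{t,h}$ this takes a polynomial time $T_1$. This chain dominates the chain in zero field with the same start. Hence $\rho=\delta_+e^{T_1\LL_{t,0}}$ satisfies (\ref{eq:dom}).

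By reversibility, the density of $\rho$ with respect to $\mu_{t,0}$ at $\sigma$ is proportional to the probability of moving from $\sigma$ to the all-plus configuration in time $T_1$. This is increasing in $\sigma$, so (\ref{eq:tail}) holds.

Let $f$ be even with $|f|\le1$, and put $f_T=e^{T\LL_{t,0}}f$. Then $f_T$ is even, $\EE_{t,0}(f_T)\le1/(2T)$, and
$$
|\rho(f_T)-\mu_{t,0}(f)|\le6n^{-B}+\Gamma\var_{t,0}(f_T)^{1/2}.
$$
By Theorem \ref{thm:wpi} (i), applied with a sufficiently large exponent, the last term is at most $n^{-B}$ once $T$ exceeds a power of $n$. Odd functions have mean zero under both measures in the theorem, so the assertion follows.\hfill$\square$

\end{document}
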